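# Prediction with expert advice under arbitrary additive noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In prediction with expert advice, additive feedback noise of finite variance changes the $\sqrt n$ regret only by a constant factor. We ask whether any noise distribution changes the rate itself, and by how much. We show that every known noise distribution, with no assumption on its moments, symmetry or density, permits regret $o(\sqrt n\,\log n/\log\log n)$, and that this statement cannot be improved. The bound comes from an explicit formula involving the tails and the characteristic function of the noise, which we prove tight for a class containing the heavy-tailed symmetric stable and Student distributions. Cauchy noise costs a factor of order $\sqrt{\log\log n}$, whose constant we determine for many experts. Stable noise heavier than Cauchy costs only a constant, and the hardest stable noise has index $\sqrt2$.

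## 1 Introduction

A decision-maker who observes the losses of $m$ experts for $n$ rounds can perform within $O(\sqrt{n\log m})$ of the best of them, and this rate is optimal [CBFH+97, CBL06]. Bhatt and Kostina [BK25] studied what happens when each loss is observed in additive noise. They found that Gaussian noise of scale $\sigma$ multiplies the regret by $\sqrt{1+\sigma^2}$, while uniform noise multiplies it by $\sqrt{1+\sigma}$. The improvement for uniform noise comes from a nonlinear loss estimator designed for that distribution.

In all their examples the noise affects the coefficient of $\sqrt{n\log m}$ and nothing else. This suggests a question: *if the estimator may be designed for the noise, can any fixed noise distribution destroy the square-root rate?*

We use the model of [BK25]. There are $m\ge2$ experts and an individual sequence of loss vectors $\ell_1,\dots,\ell_n\in[0,1]^m$. In round $t$:

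- The decision-maker uses the past observations $c^{t-1}$ to choose a distribution $p_t$ on the experts.
- It incurs loss $\langle p_t,\ell_t\rangle$ and observes $c_{tj}=\ell_{tj}+Z_{tj}$ for each $j$. The $Z_{tj}$ are independent copies of a random variable $Z$ with known distribution $\mu$.

The minimax regret is

$$\mathrm{Reg}(\mu):=\inf_p\sup_{\ell^n}\Big\{\sum_{t=1}^n\langle \mathsf E[p_t(c^{t-1})],\ell_t\rangle-\min_{j\in[m]}\sum_{t=1}^n\ell_{tj}\Big\}.$$

Logarithms are natural, and throughout

$$N:=n/\log m .$$

Asymptotic statements hold for fixed $\mu$ as $N\to\infty$, uniformly in $m\ge2$, unless we say otherwise. We write $a\asymp b$ for $a=\Theta(b)$. Constants $c,C>0$ may change from line to line.

## 2 Main results

Noise can change the rate, but only by a factor smaller than $\log N$.

- **Arbitrary noise.** For every probability distribution $\mu$ on $\mathbb R$,
$$\mathrm{Reg}(\mu)=o\Big(\sqrt{n\log m}\ \frac{\log N}{\log\log N}\Big).\tag{1}$$
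For a suitable $\mu$, the implicit $o(1)$ factor decays as slowly as desired along a subsequence.

- **Stable noise.** If $\mathsf Ee^{\mathrm i\omega Z}=e^{-|\sigma\omega|^\alpha}$, then
$$\frac{\mathrm{Reg}(\mu)}{\sqrt{n\log m}}\asymp\begin{cases}1,&0<\alpha<1,\\[2pt] \sqrt{\log\log N},&\alpha=1,\\[2pt] \Big(\dfrac{\log N}{\log\log N}\Big)^{\frac{(\alpha-1)(2-\alpha)}{2\alpha}},&1<\alpha\le2.\end{cases}\tag{2}$$
The exponent is largest at $\alpha=\sqrt2$. The heaviest stable tails allow the same rate as Gaussian noise.

- **Cauchy noise.** For scale $\sigma$, as $m$ and $N$ both tend to infinity,
$$\mathrm{Reg}(\mathrm{Cauchy}(\sigma))=(1+o(1))\,\frac{2\sigma}{\pi}\sqrt{2\,n\log m\,\log\log N}.\tag{3}$$

- **Student noise.** With $\nu$ degrees of freedom, $\mathrm{Reg}(\mu)/\sqrt{n\log m}$ has order $(\log\log N)^{1-\nu/2}$ for $\nu<2$, order $\sqrt{\log\log\log N}$ for $\nu=2$, and order $1$ for $\nu>2$.

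One quantity explains these rates. Let $\phi(\omega)=\mathsf Ee^{\mathrm i\omega Z}$, and define

$$\omega_j:=\inf\{\omega>0:|\phi(\omega)|\le e^{-j}\}\in(0,\infty],\qquad L_k:=1+\sum_{j=1}^k\frac1{\omega_j}.$$

The *reach* of the noise is

$$L(N):=L_{k(N)},\qquad\text{where}\quad k(N):=\min\{k\ge1:(e+k/\omega_k)^k\ge N\}.\tag{4}$$

Faster decay of $\phi$, meaning smoother noise, makes $L_k$ larger.

**Theorems 1 and 2 (informal).** *For every noise distribution,*

$$\textit{Regret}\le O\Big(\sqrt{\big(1+\mathsf E\min\{Z^2,L(N)^2\}\big)\,n\log m}\Big).$$

*For noise with power-law tails and a regularly decaying characteristic function, no strategy does better.*

The noise variance in the bound of [BK25] is thus replaced by the second moment truncated at the reach. The reason is that the mean of an estimator, as a function of the true loss, inherits the smoothness of the noise. If this function is very close to the identity on $[0,1]$, it must stay close to the identity up to a distance of order $L(N)$. The estimator must therefore respond to outliers of that size, although it can discount larger ones.

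## 3 Related work

The closest work is [BK25], which builds on [BK24]. Its upper bound requires an unbiased estimator with finite variance. Our converse shows that no such estimator exists for stable noise with $1\le\alpha<2$.

The lower bound of [BK25] uses binary losses, which cannot reveal the effects studied here. For every $\mu$ there is a set $A$ with $\mathbb P(Z\in A)\ne\mathbb P(1+Z\in A)$. An affine function of $\mathbb 1\{c\in A\}$ is then a bounded unbiased estimator of a binary loss, and it gives regret $O(\sqrt{n\log m})$. Binary sequences in noise were studied earlier in [WM01, RM19].

For experts with heavy-tailed losses, Moulin, Esposito and van der Hoeven [MEH25] obtain square-root regret under a second moment bound. Shibukawa and Ito [SI26] show that under a $p$-th moment bound, $1<p\le2$, the minimax rate is $n^{1/p}(\log m)^{1-1/p}$. For $\alpha$-stable feedback with $1<\alpha<2$, this gives exponents of $n$ above $1/\alpha$. For $\alpha\le1$ it gives nothing. By (1), when the noise distribution is known the exponent is always $1/2$.

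Our estimation problem is that of a linear functional in a deconvolution model [HL08, BC09, Pen17]. The usual polynomial estimators of moments require moments of the noise. Fourier estimators attain the parametric rate when the transform of the functional decays faster than $\phi$. Applied to a fixed smooth extension of the identity, this idea already accounts for the case $\alpha<1$ of (2). For $1\le\alpha<2$ the extension must vary with the horizon, and the task is to find its exact cost.

The duality between estimators and pairs of mixtures used in our converse follows Donoho and Liu [DL91] and Polyanskiy and Wu [PW21]. Appendix A credits the analytic tools.

## 4 Upper bounds

Subtracting $1/2$ from every loss and observation leaves the problem unchanged. From now on, losses lie in $I:=[-\frac12,\frac12]$. For $g:\mathbb R\to\mathbb R$, let

$$\mathrm{bias}(g):=\sup_{x\in I}|\mathsf Eg(x+Z)-x|.$$

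As in [BK25], we run exponential weights on estimated losses:

$$p_{tj}\propto\exp\Big(-\eta\sum_{s<t}g(c_{sj})\Big).\tag{5}$$

We allow $g$ a small bias in order to keep it bounded.

**Proposition 1.** *There is an absolute constant $C$ such that, for every $\mu$ and every $k\ge1$, some function $g$ satisfies*

$$\|g\|_\infty\le CL_k,\qquad\|g'\|_\infty\le C,\qquad\mathrm{bias}(g)\le\frac{C}{\omega_k}\Big(e+\frac k{\omega_k}\Big)^{-k}.$$

The estimator is an explicit trigonometric series. Put $v(L):=1+\mathsf E\min\{Z^2,L^2\}$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\mu$, every $m\ge2$ and every $n\ge\log m$,*

$$\mathrm{Reg}(\mu)\le C\sqrt{v(L(N))\,n\log m}.$$

Both statements are proved in Appendix B.

### 4.1 Application of Theorem 1 to noise models

We say that a density has *tail index* $\nu>0$ if it is continuous and $f(y)\asymp(1+|y|)^{-1-\nu}$ on all of $\mathbb R$. In that case $v(L)$ has order $L^{2-\nu}$, $1+\log L$ or $1$, according as $\nu<2$, $\nu=2$ or $\nu>2$.

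**Arbitrary noise.** Let $k=k(N)\le1+\log N$ and $k_0=\lceil2\log N/\log\log N\rceil$. For $k_0<j<k$, the minimality of $k$ gives $j/\omega_j<N^{1/j}\le\sqrt{\log N}$. We bound the other terms $1/\omega_j$ by $1/\omega_1$ and obtain

$$L(N)\le1+\frac{k_0+1}{\omega_1}+\sqrt{\log N}\,\log\log N=O\Big(\frac{\log N}{\log\log N}\Big).\tag{6}$$

The function $v$ is nondecreasing, and $v(L)=o(L^2)$ by dominated convergence. This proves (1).

**Stable noise.** Here $\omega_j=j^{1/\alpha}/\sigma$. The density has tail index $\alpha$ for $\alpha<2$ [Zol86], and $v$ is bounded for $\alpha=2$.

- If $\alpha<1$, then $\sum_j1/\omega_j<\infty$ and the reach is bounded.
- If $\alpha=1$, then $k(N)\asymp\log N$ and $L(N)\asymp\log\log N$.
- If $\alpha>1$, then $k(N)\asymp\log N/\log\log N$ and $L(N)\asymp k(N)^{1-1/\alpha}$.

Substituting in $\sqrt{v(L)}\asymp L^{1-\alpha/2}$ gives the upper bounds in (2).

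**Student noise.** The tail index is $\nu$, and $\phi(\omega)$ is proportional to $|\omega|^{\nu/2}K_{\nu/2}(\sqrt\nu|\omega|)$, where $K_{\nu/2}$ is a modified Bessel function. Hence $-\log\phi(\omega)\sim\sqrt\nu|\omega|$ at infinity. It follows that $\omega_j\asymp j$ and $L(N)\asymp\log\log N$, which gives the upper bounds stated in Section 2.

**Cauchy plus Gaussian noise.** For the sum of independent Cauchy and Gaussian variables, $\omega_j\asymp\sqrt j$ and the tail index is $1$. Theorem 1 gives the factor $(\log N/\log\log N)^{1/4}$, which is also tight by Section 5. Gaussian noise alone preserves the square-root rate, but it worsens the rate when added to Cauchy noise.

## 5 Lower bounds

Our converse applies to the following class.

**Definition 1.** *The noise is* regular *if it has a positive, infinitely differentiable density $f$ and, for some $D\ge2$:*

- *(R1) $f(y)\le Df(z)$ whenever $1+|z|\le2(1+|y|)$;*
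- *(R2) $\omega_{2j}\le D\omega_j$ for all $j\ge1$;*
- *(R3) $\int(f^{(j)})^2/f\le(D\omega_j)^{2j}$ for all $j\ge1$.*

The $\omega_j$ are finite by the Riemann–Lebesgue lemma. Put $v_0(L):=1+\mathsf E[Z^2\mathbb 1\{|Z|\le L\}]$.

**Theorem 2.** *If $\mu$ is regular, there are $c>0$ and $N_0$ such that, for all $m\ge2$ and $N\ge N_0$,*

$$\mathrm{Reg}(\mu)\ge c\sqrt{v_0(L(N))\,n\log m}.$$

The proof is in Appendix C. The next statement, proved in Appendix D, makes regularity easy to check.

**Proposition 2.** *If $f$ has a tail index, $|\phi|$ is nonincreasing on $[0,\infty)$, and (R2) holds, then the noise is regular.*

For a density with a tail index, $v_0\asymp v$, so the two theorems match.

**Corollary 1.** *Under the hypotheses of Proposition 2,*

$$\mathrm{Reg}(\mu)\asymp\sqrt{v(L(N))\,n\log m}.$$

*In particular, $\mathrm{Reg}(\mu)=O(\sqrt{n\log m})$ if and only if*

$$\mathsf EZ^2<\infty\qquad\text{or}\qquad\int_0^\infty\frac{\log(1/|\phi(\omega)|)}{1+\omega^2}\,d\omega<\infty.$$

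For the last assertion, note that $k(N)\to\infty$. Thus $v(L(N))$ is bounded exactly when $\mathsf EZ^2<\infty$ or $\sum_j1/\omega_j<\infty$. Since $|\phi|$ is monotone, this sum equals $\int_0^\infty\lfloor\log(1/|\phi(\omega)|)\rfloor\,\omega^{-2}d\omega$.

**Stable, Student, and Cauchy plus Gaussian noise.** In each case $\phi$ is positive and decreasing on $[0,\infty)$. For Student noise this holds because the distribution is a Gaussian scale mixture. The estimates of $\omega_j$ in Section 4.1 give (R2), so Corollary 1 supplies matching lower bounds. The remaining case $\alpha=2$ follows from the noiseless lower bound.

**The worst noise.** Let $\kappa(N)=\log N/\log\log N$, and let $\delta(N)>0$ be any function tending to zero. We construct $\mu$ such that, for each $m$ and infinitely many $n$,

$$\mathrm{Reg}(\mu)\ge\delta(N)\,\kappa(N)\sqrt{n\log m}.\tag{7}$$

Let $W$ have density $f_*(y)=2(y-\sin y)/(\pi y^3)$, whose characteristic function is $(1-|\omega|)_+^2$. It has tail index $1$ and is regular by Proposition 2. Set $Z=SW$, where $S$ is independent of $W$ and takes the value $s_i\ge1$ with probability $2^{-i}$ for $i\ge1$. Take $s_1=1$.

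Whatever the other $s_i$ are, $\phi$ vanishes outside $[-1,1]$ and $\phi(\omega)\ge\frac12(1-|\omega|)_+^2$. Therefore $1/8\le\omega_j\le1$. This gives (R2), and also $L(N)\ge c_0\kappa(N)$ for large $N$, with absolute constants.

Condition (R1) holds because $f(y)\asymp\sum_i2^{-i}s_i(s_i+|y|)^{-2}$. For (R3), the Cauchy–Schwarz inequality gives

$$\int\frac{(f^{(j)})^2}{f}\le\sum_i2^{-i}s_i^{-2j}\int\frac{(f_*^{(j)})^2}{f_*}\le C^{2j}.$$

Now choose large $N_i\uparrow\infty$, for $i\ge2$, such that $\delta(N)\le4^{-i}$ whenever $N\ge N_i$. Set $s_i=c_0\kappa(N_i)\ge1$. For $N\in[N_i,2N_i]$ we have $L(N)\ge s_i$, and hence

$$v_0(L(N))\ge2^{-i}s_i^2\,\mathsf E[W^2\mathbb 1\{|W|\le1\}]\ge c\,2^{-i}\kappa(N)^2.$$

Theorem 2 gives (7) on these intervals for all large $i$.

**The Cauchy constant.** For Cauchy noise, both arguments can be made sharp.

**Theorem 3.** *For each fixed $\sigma>0$, (3) holds as $m\to\infty$ and $N\to\infty$, at any relative speed.*

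The proof is in Appendix E.

## 6 Discussion

A known additive noise never changes the exponent $1/2$ in the regret, but it can change the rate. In the class of Corollary 1, this happens exactly when the noise has both infinite variance and a divergent logarithmic integral. Among stable distributions, raising $\alpha$ lightens the tails and smooths the density. The competition between these effects produces the maximum at $\sqrt2$.

Our lower bounds keep the noise fixed, and they do not describe the dependence on a scale that grows with $n$. We also do not claim that Theorem 1 is tight for irregular characteristic functions, such as those with isolated zeros. The rate in that case and the Cauchy constant for fixed $m$ remain open.

## A Literature review

The sum $\sum_j1/\omega_j$ is of the kind appearing in the Denjoy–Carleman theorem, and the integral in Corollary 1 is the Paley–Wiener logarithmic integral. The convolution of uniform distributions in Appendix B is the classical construction of cutoff functions [Hör90, Section 1.3]. Appendix C uses a quantitative form of quasianalyticity, in the tradition of [Ban53, NSV04]. We prove the version we need.

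Complex analysis is used to evaluate statistical moduli of continuity in [PW21]. A transition at $\alpha=1$ also occurs in Markov–Bernstein inequalities for the weights $e^{-|x|^\alpha}$ [NT86] and in limit theorems for deconvolution density estimators [vEU03].

## B Proof of Theorem 1

We start with two standard lemmas.

**Lemma 1.** *Suppose that $|g|\le B$, that $\mathsf Eg(x+Z)^2\le V$ for all $x\in I$, and that $\mathrm{bias}(g+b)\le\epsilon$ for some constant $b$. Then (5) with $\eta=\sqrt{2/(NV)}$ has regret at most*

$$e^{\eta B}\sqrt{2Vn\log m}+2n\epsilon.$$

*Proof.* Write $\widehat\ell_{tj}=g(c_{tj})$. Since $e^{-u}\le1-u+\frac12u^2e^{|u|}$,

$$\log\sum_ip_{ti}e^{-\eta\widehat\ell_{ti}}\le-\eta\langle p_t,\widehat\ell_t\rangle+\frac{\eta^2e^{\eta B}}2\sum_ip_{ti}\widehat\ell_{ti}^{\,2}.$$

The sum of the left sides over $t$ equals $\log\big(\frac1m\sum_ie^{-\eta\sum_t\widehat\ell_{ti}}\big)$. Thus, for every $j$,

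$$\sum_t\big(\langle p_t,\widehat\ell_t\rangle-\widehat\ell_{tj}\big)\le\frac{\log m}\eta+\frac{\eta e^{\eta B}}2\sum_{t,i}p_{ti}\widehat\ell_{ti}^{\,2}.$$

Take expectations, using the independence of $p_t$ and $\widehat\ell_t$. The constant $b$ cancels on the left, and the bias costs at most $2\epsilon$ per round. Substituting $\eta$ finishes the proof. ∎

**Lemma 2.** *Let $s_0,\dots,s_{k-1}$ be equally spaced with spacing $h/k$, and let $\lambda_0,\dots,\lambda_{k-1}$ be their Lagrange basis polynomials. If $x\in\mathbb R$ is within distance $r$ of every $s_l$, then for every complex-valued $H\in C^k$,*

$$\sum_l|\lambda_l(x)|\le\Big(\frac{2er}h\Big)^{k-1},\qquad\Big|H(x)-\sum_l\lambda_l(x)H(s_l)\Big|\le\Big(\frac{er}k\Big)^k\sup|H^{(k)}|.$$

*The supremum is over the convex hull of $x$ and the nodes.*

*Proof.* We have $|\lambda_l(x)|\le(rk/h)^{k-1}/(l!\,(k-1-l)!)$. Sum over $l$ and use $k^{k-1}/(k-1)!=\prod_{i<k}(1+1/i)^i\le e^{k-1}$. The interpolation remainder is at most $r^k\sup|H^{(k)}|/k!$, and $k!\ge(k/e)^k$. ∎

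**Proof of Proposition 1.** Fix a smooth real $2\pi$-periodic function $\psi$ with $\psi(x)=x$ on $[-1,1]$. Let $A=60$, so that $A>8e^2$, and let $M=AL_k$. Expand

$$M\psi(x/M)=\sum_{\omega\in\mathbb Z/M}a_\omega e^{\mathrm i\omega x}.$$

For an absolute constant $C_0$, we have $\sum|a_\omega|\le C_0M$ and $\sum|\omega a_\omega|\le C_0$.

Let $U$ be the sum of independent uniform variables on $[-A/\omega_j,A/\omega_j]$, for $j\le k$, and let $\chi$ be its characteristic function. Since $\mathsf EU=0$ and $|U|\le M-A$,

$$x=\mathsf E\,M\psi\Big(\frac{x+U}M\Big)=\sum_\omega a_\omega\chi(\omega)e^{\mathrm i\omega x}\qquad(x\in I).\tag{8}$$

Put $\Omega=\omega_k$. The bound $|\chi(\omega)|\le\prod_{j\le k}\min\{1,\omega_j/(A|\omega|)\}$ implies

$$\Big|\frac{\chi(\omega)}{\phi(\omega)}\Big|\le e\quad(|\omega|<\Omega),\qquad|\chi(\omega)|\le\Big(\frac\Omega{A|\omega|}\Big)^k\quad(|\omega|\ge\Omega).\tag{9}$$

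For the first inequality, suppose exactly $i$ of the $\omega_j$ are at most $|\omega|$. Then $|\chi(\omega)|\le A^{-i}$ and $|\phi(\omega)|\ge e^{-i-1}$.

We invert the low frequencies in (8) directly. Each high frequency is replaced by an extrapolation from the nodes $s_l=l\Omega/k$, $0\le l<k$. Define

$$d_l=\sum_{|\omega|\ge\Omega}a_\omega\chi(\omega)\lambda_l(\omega),\qquad g(y)=\mathrm{Re}\Big[\sum_{|\omega|<\Omega}\frac{a_\omega\chi(\omega)}{\phi(\omega)}e^{\mathrm i\omega y}+\sum_l\frac{d_l}{\phi(s_l)}e^{\mathrm is_ly}\Big].$$

If $\Omega=\infty$, we omit the second sum, and (8) and (9) prove the proposition with zero bias.

Otherwise, let $S=\sum_{|\omega|\ge\Omega}|a_\omega|\le C_0/\Omega$. Lemma 2 with $h=\Omega$ and $r=2|\omega|$, together with (9), gives

$$\sum_l|d_l|\le S(4e/A)^k\le S(2e)^{-k}.\tag{10}$$

Since $|\phi(s_l)|\ge e^{-k}$, we obtain $\|g\|_\infty\le eC_0M+S\le CL_k$ and $\|g'\|_\infty\le eC_0+\Omega S\le C$.

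For $x\in I$, (8) gives

$$x-\mathsf Eg(x+Z)=\mathrm{Re}\sum_{|\omega|\ge\Omega}a_\omega\chi(\omega)\Big(e^{\mathrm i\omega x}-\sum_l\lambda_l(\omega)e^{\mathrm is_lx}\Big).$$

By (9) and (10), this has absolute value at most $2S(2e)^{-k}$. Alternatively, Lemma 2 applied to $s\mapsto e^{\mathrm isx}$ bounds each bracket by $(e|\omega|/k)^k$. This gives the bound $S(e\Omega/(Ak))^k\le S(2k/\Omega)^{-k}$. The smaller of the two bounds is at most $2S(e+k/\Omega)^{-k}$. ∎

**Proof of Theorem 1.** Take $k=k(N)\le1+\log N$ and $L=L_k$, and let $g$ be given by Proposition 1. The function $\tilde g=g-g(0)$ satisfies $|\tilde g(y)|\le C\min\{|y|,L\}$. Lemma 1 therefore applies to it with

$$V=Cv(L),\qquad B=CL,\qquad\epsilon=C/(\omega_1N).$$

If $\omega_1<\infty$, then $L\ge1/\omega_1$ implies

$$1-e^{-1}\le|1-\phi(\omega_1)|\le\mathsf E\min\{2,\omega_1|Z|\}\le2\omega_1\sqrt{v(L)}.$$

So $1/\omega_1\le4\sqrt{v(L)}$ in all cases. It follows that $\epsilon\le C\sqrt{v(L)}/N$ and $L\le1+k/\omega_1\le5k\sqrt{v(L)}$. Hence $\eta B\le Ck/\sqrt N\le C$, and Lemma 1 gives the result. ∎

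## C Proof of Theorem 2

Write $\|g\|^2=\mathsf Eg(Z)^2$ for the squared norm in $L^2(f)$. We first show that an obstruction to single-observation estimators is an obstruction to all strategies.

**Lemma 3.** *For each $\theta\in(0,1)$ there are $\gamma>0$ and $N_0$ with the following property. Let $f>0$ satisfy $\sup_{x\in I,\,y\in\mathbb R}f(y-x)/f(y)<\infty$. Let $N\ge N_0$ and $0<V\le N^{1/4}$. If every $g\in L^2(f)$ with $\mathrm{bias}(g)\le N^{-1/4}$ has $\|g\|^2>V$, then*

$$\mathrm{Reg}(\mu)\ge(1-m^{-\gamma})\sqrt{2\theta Vn\log m}.$$

*Proof.* Set $\epsilon=N^{-1/4}$, $\Delta=\sqrt{2\theta V/N}$ and $\tau=\Delta/\epsilon\le\sqrt2N^{-1/8}$. We take $N_0$ large enough that $\tau<1$.

The map $Tg(x)=\mathsf Eg(x+Z)$ is bounded from $L^2(f)$ to $C(I)$. Boundedness follows from the hypothesis on $f$, and continuity of $Tg$ follows by approximating $g$ with bounded continuous functions.

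The convex set $\{x-Tg:\|g\|^2\le V\}$ misses the open $\epsilon$-ball of $C(I)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi$ on $I$, of total variation norm $1$, such that $\int(x-Tg)\,d\xi\ge\epsilon$ whenever $\|g\|^2\le V$. With $w=(\xi*f)/f$, this says

$$\int x\,d\xi\ge\epsilon+\sqrt V\,\|w\|.$$

Let $\zeta=\Delta\,(\xi-\xi(I)\delta_0)/\int x\,d\xi$. This measure has mass zero and first moment $\Delta$. Its positive and negative parts have a common mass $\tau'\le\tau$. Subtracting $\xi(I)\delta_0$ replaces $w$ by $w-\mathsf Ew(Z)$, so $\|(\zeta*f)/f\|^2\le\Delta^2/V$.

Define probability distributions on $I$ by

$$\pi_0=(1-\tau')\delta_0+\zeta_+,\qquad\pi_1=(1-\tau')\delta_0+\zeta_-.$$

The mean of $\pi_0$ exceeds that of $\pi_1$ by $\Delta$. The output densities $f_i=\pi_i*f$ are at least $(1-\tau)f$.

Fix $s\in(0,1]$ with $\theta<1/(1+s)$. Taylor's theorem gives, for $u>0$,

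$$u^{1+s}\le1+(1+s)(u-1)+\frac{s(1+s)}2\,\frac{(u-1)^2}{\min\{1,u\}}.$$

Therefore

$$\int f_0\Big(\frac{f_1}{f_0}\Big)^{1+s}\le1+\frac{s(1+s)\Delta^2}{2(1-\tau)V}\le\exp\Big(\frac{s(1+s)\theta}{(1-\tau)N}\Big).\tag{11}$$

Under $\mathbb P_0$, draw all losses independently from $\pi_0$. Under $\mathbb P_j$, draw those of expert $j$ from $\pi_1$ instead. Let $\Lambda_j$ be the likelihood ratio of the observations $c^n$ under $\mathbb P_j$ relative to $\mathbb P_0$. By (11),

$$\frac1m\sum_j\mathsf E_jp_{tj}\le\frac1m\mathsf E_0\max_j\Lambda_j\le\frac1m\big(m\,\mathsf E_0\Lambda_1^{1+s}\big)^{\frac1{1+s}}\le m^{-s\left(\frac1{1+s}-\frac\theta{1-\tau}\right)}.$$

For large $N$, the right side is at most $m^{-\gamma}$, where $\gamma=\frac s2\big(\frac1{1+s}-\theta\big)$. The expected regret under $\mathbb P_j$ is at least $\Delta\sum_t(1-\mathsf E_jp_{tj})$. Averaging over $j$ proves the lemma. ∎

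**Proof of Theorem 2.** Let $d=\log_2D$. Iterating (R1) and (R2) gives

$$f(y-x)\le D(1+|x|)^df(y),\qquad\omega_i\le D(i/j)^d\omega_j\quad(i\ge j).\tag{12}$$

Put $k=k(N)$, $L=L(N)$ and $\epsilon=N^{-1/4}\le1/4$. We will prove that

$$\mathrm{bias}(g)\le\epsilon\quad\Longrightarrow\quad\|g\|^2>c\,v_0(L).\tag{13}$$

By (6), $v_0(L)=O(\log^2N)$. Thus (13) and Lemma 3 with $\theta=1/2$ imply the theorem.

Fix $g\in L^2(f)$ with bias at most $\epsilon$. For all real $x$, define $F(x)=\mathsf Eg(x+Z)$ and $H(x)=F(x)-x$. By (R1), $1/4\le F(1/2)\le\sqrt D\|g\|$, so

$$\|g\|^2\ge1/(16D).\tag{14}$$

This proves (13) when $L$ is below any fixed constant, so we may assume that $L$ is large. Since $v_0(L)\le2L^2$, we may also assume $\|g\|\le L$.

*Step 1: derivatives.* By the Cauchy–Schwarz inequality, (R3) and (12),

$$\int|g(y)f^{(j)}(y-x)|\,dy\le\sqrt D\,(1+|x|)^{d/2}L\,(D\omega_j)^j.$$

These bounds are locally uniform in $x$, so Fubini's theorem justifies differentiating $F$ under the integral. Consequently there is a power of two $j_0\ge2$, with $j_0=O(\log L)$, such that

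$$|H^{(j)}(x)|\le(eD\omega_j)^j\qquad(|x|\le L,\ j\ge j_0).$$

Set $q=1/(2eD)$, $\beta=q/(e^2D)$ and $r_j=\beta j/\omega_j$. Suppose that $|H|\le\delta$ on a subinterval of $[-L,L]$ of length $h$, and that $x\in[-L,L]$ is within $r_j$ of all its points. Lemma 2 then gives

$$|H(x)|\le\delta\,(2er_j/h)^{j-1}+q^j\qquad(j\ge j_0).\tag{15}$$

*Step 2: the starting degree.* For a small constant $\vartheta\in(0,\frac12]$, let $J$ be the power of two in $(\vartheta k/2,\vartheta k]$. Since $k\ge\omega_1(L-1)$, for large $L$ we have $j_0\le J\le k':=k-1$.

By (12), $r_J\le\beta D(2/\vartheta)^d\,k'/\omega_{k'}$. Using $J\le2\vartheta k'$ and then the minimality of $k$, we get

$$J\log\frac{2e\max\{1,r_J\}}q\le C\vartheta\log(2/\vartheta)\cdot k'\log\Big(e+\frac{k'}{\omega_{k'}}\Big)\le C\vartheta\log(2/\vartheta)\log N,$$

where $C$ depends only on $D$. Fix $\vartheta$ so that the right side is at most $\frac14\log N$. Then

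$$\epsilon\,(2e\max\{1,r_J\})^J\le q^J.\tag{16}$$

*Step 3: extending the interval of accuracy.* For powers of two $j$ with $j_0\le j\le J$, define

$$a_j=\tfrac12(r_j+r_{2j}+r_{4j}+\dots+r_J).$$

For even $i$, monotonicity of the $\omega_l$ gives

$$\sum_{i\le l<2i}\frac1{\omega_l}\le\frac i{\omega_i}\le2\sum_{i/2<l\le i}\frac1{\omega_l}.$$

It also gives $\sum_{l\le J}1/\omega_l\ge(J/k)(L-1)$. Hence, for large $L$ and some $c_1>0$,

$$c_1L\le\frac\beta2\Big(\frac\vartheta2(L-1)-\frac{j_0}{\omega_1}\Big)\le a_{j_0}\le\beta L\le L.\tag{17}$$

We show by downward induction that $|H|\le2q^j$ on $[-a_j,a_j]$.

Consider $j=J$. If $r_J\le1$, this interval lies in $I$, and (16) suffices. If $r_J>1$, apply (15) to $I$ with $\delta=\epsilon$ and $h=1$, and then use (16).

Now suppose the assertion holds for $2j$. The interval $[-a_{2j},a_{2j}]$ has length at least $r_{2j}\ge2r_j/D$. Take a subinterval of length $h=r_j/D\le r_j/2$ at each end. Every $x$ with $a_{2j}<|x|\le a_j$ is within $r_j$ of all points of one of them. By (15),

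$$|H(x)|\le2q^{2j}(2eD)^{j-1}+q^j=2q^{j+1}+q^j\le2q^j.$$

This completes the induction. By (17), $|F(x)-x|\le1$ for $|x|\le c_1L$.

*Step 4: the second moment.* At least one of $|x|$ and $|y-x|$ is at least $|y|/2$, so (R1) gives $f*f\le2Df$. For an independent copy $Z'$ of $Z$, Jensen's inequality yields

$$2D\|g\|^2\ge\mathsf Eg(Z+Z')^2\ge\mathsf EF(Z)^2\ge\tfrac12\mathsf E[Z^2\mathbb 1\{|Z|\le c_1L\}]-1.$$

Combining this with (14), we obtain $\|g\|^2\ge c\,v_0(c_1L)$. Finally, $f(2y)\le Df(y)$ implies $v_0(2u)\le8Dv_0(u)$ for all $u>0$. Thus $v_0(c_1L)\ge c\,v_0(L)$, which proves (13). ∎

## D Proof of Proposition 2

Condition (R1) is immediate from the tail index. To prove (R3), we first bound the derivatives of $f$ uniformly and then interpolate with the decay of $f$.

With $d=\log_2D$, (R2) gives $\omega_i\le D\omega_r(1+i/r)^d$ for all $i,r\ge1$. In particular $\omega_r\le C^r$. Fourier inversion and the monotonicity of $|\phi|$ give

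$$\|f^{(r)}\|_\infty\le\int_0^\infty\omega^r|\phi(\omega)|\,d\omega\le\sum_{i\ge1}\omega_i^{r+1}e^{1-i}\le(C_1\omega_r)^r.$$

The last step uses $(1+i/r)^{2dr}\le C^re^{i/2}$. These bounds also show that $f$ is smooth.

Fix an integer $K$ with $(1+\nu)(1-2/K)>1$ and $K>2$. Given $j\ge1$ and $y\in\mathbb R$, set

$$r=Kj,\qquad\rho=(1+|y|)^{-1-\nu},\qquad h=\frac{r\rho^{1/r}}{eC_1\omega_r}\le Cr.$$

Let $P$ be the Taylor polynomial of $f$ at $y$ of degree $r-1$. On $[y-h,y+h]$ we have $|P-f|\le\rho$ and $f\le C(1+h)^{1+\nu}\rho$. Hence $|P|\le C^j\rho$ there.

Bernstein's lemma [Ran95] states that a polynomial of degree at most $r$ and bounded by $1$ on $[-1,1]$ is bounded at $z\in\mathbb C$ by $\max_\pm|z\pm\sqrt{z^2-1}|^r$. This is at most $e^{r|z|}$. By Cauchy's estimate on $|z|=j/r$, its $j$-th derivative at zero is at most $(er)^j$ in absolute value. Rescaling, we obtain

$$|f^{(j)}(y)|=|P^{(j)}(y)|\le(er/h)^jC^j\rho\le(C\omega_j)^j\rho^{1-1/K}.$$

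Therefore $\int(f^{(j)})^2/f\le(C\omega_j)^{2j}\int(1+|y|)^{-(1+\nu)(1-2/K)}dy$. The last integral is finite, so (R3) holds after enlarging $D$. ∎

## E Proof of Theorem 3

Here $f(y)=\sigma/(\pi(\sigma^2+y^2))$ and $\phi(\omega)=e^{-\sigma|\omega|}$. Fix $\delta\in(0,1)$.

**Upper bound.** Fix $b>\sigma$ and put $L=(1+\delta)\frac{2b}\pi\log\log N$. Let $W$ have density proportional to $\exp(-\cosh\frac{\pi x}{2b})$, and let $\chi$ be its characteristic function.

At $x+\mathrm iy$, this density has modulus proportional to $\exp(-\cosh\frac{\pi x}{2b}\cos\frac{\pi y}{2b})$. Shifting the contour to $y=\pm\sigma$ shows that $\chi/\phi$ is bounded. It is also $1+O(|\omega|)$ near zero, so

$$|\chi(\omega)/\phi(\omega)-1|\le C|\omega|\qquad(\omega\in\mathbb R).\tag{18}$$

Choose a smooth $\psi$ supported on $[-1-\delta,1+\delta]$, with $\psi(x)=x$ on $[-1,1]$ and $|\psi(x)|\le|x|$ everywhere. Write $\psi_L(y)=L\psi(y/L)=\int a(\omega)e^{\mathrm i\omega y}d\omega$, and define the real function

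$$g(y)=\int a(\omega)\frac{\chi(\omega)}{\phi(\omega)}e^{\mathrm i\omega y}d\omega.$$

Neither $\int|\omega a(\omega)|\,d\omega$ nor $\|\psi_L'\|_\infty$ depends on $L$. By (18), $|g(x+y)-\psi_L(y)|\le C$ for $x\in I$ and $y\in\mathbb R$. Since $y^2f(y)\le\sigma/\pi$, it follows that

$$\|g\|_\infty=O(L),\qquad\sup_{x\in I}\mathsf Eg(x+Z)^2\le(1+\delta+o(1))\frac{2\sigma L}\pi.$$

Moreover, $\mathsf Eg(x+Z)=\mathsf E\psi_L(x+W)$ and $\mathsf EW=0$. So for large $N$,

$$\mathrm{bias}(g)\le\mathsf E\big[(1+2|W|)\mathbb 1\{|W|>L-\tfrac12\}\big]\le C\exp\big(-ce^{\pi L/(2b)}\big)\le1/N.$$

Apply Lemma 1, in which $\eta B\to0$. Letting $b\downarrow\sigma$ and $\delta\downarrow0$ gives the upper bound in (3).

**Lower bound.** Now fix $0<b<\sigma$ and put $L=(1-\delta)\frac{2b}\pi\log\log N$. Let $g\in L^2(f)$ have bias at most $\epsilon=N^{-1/4}$. We show that, uniformly in $g$,

$$\|g\|^2\ge(1-o(1))\,2\sigma L/\pi.\tag{19}$$

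We may assume $\|g\|\le L$.

The function $F(z)=\int g(y)f(y-z)\,dy$ is analytic for $|\mathrm{Im}\,z|<\sigma$. On the strip $|\mathrm{Im}\,z|\le b$,

$$|\sigma^2+(y-z)^2|\ge(y-\mathrm{Re}\,z)^2+(\sigma-b)^2,$$

and so $|f(y-z)|\le C(1+|z|^2)f(y)$. For a suitable constant $C_2$, the function

$$H(z)=\frac{F(z)-z}{C_2L\,(z+2\mathrm i\sigma)^2}$$

therefore satisfies $|H|\le1$ on this strip and $|H|\le\epsilon$ on $I$.

The map $w=\tanh\frac{\pi z}{4b}$ sends the open strip to the unit disc and sends $I$ to a segment $[-\rho,\rho]$. Let $h(w)$ be the harmonic measure of this segment in the slit disc. The two-constants theorem [Ran95] gives $|H(z)|\le\epsilon^{h(w)}$.

The function $h$ is bounded below by a positive constant on $|w|\le(1+\rho)/2$. Comparison with $\log(1/|w|)$ on the remaining annulus then gives $h(w)\ge c(1-|w|)$ throughout the disc. For real $z=x$, we have $1-|w|\ge e^{-\pi|x|/(2b)}$. Consequently

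$$\sup_{|x|\le L}|F(x)-x|\le CL^3\exp\big(-c(\log N)^\delta\big)=o(1).\tag{20}$$

Let $S=\{x:\sqrt L\le|x|\le L\}$. We claim that, uniformly in $y$,

$$\int_Sf(x)f(y-x)\,dx\le(1+o(1))f(y).\tag{21}$$

On the part of $S$ where $|y-x|\le L^{1/4}$, we have $f(x)\le(1+o(1))f(y)$. This part contributes at most $(1+o(1))f(y)$. On the rest, use

$$f(x)f(y-x)\le4f(y)\big(f(x)+f(y-x)\big),$$

which follows from $f(y/2)\le4f(y)$. This part contributes at most $8f(y)\,\mathbb P(|Z|\ge L^{1/4})=o(1)f(y)$, proving (21).

By (21), Jensen's inequality and (20),

$$(1+o(1))\|g\|^2\ge\int_S\mathsf Eg(x+Z)^2f(x)\,dx\ge\int_SF(x)^2f(x)\,dx=(1+o(1))\frac{2\sigma L}\pi.$$

This proves (19). Apply Lemma 3 with $V=(1-\delta)2\sigma L/\pi$. Let $m,N\to\infty$, and then let $\theta\uparrow1$, $b\uparrow\sigma$ and $\delta\downarrow0$. This gives the lower bound in (3). ∎
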